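# THE PRICE OF ESTIMATING RELEVANCE WEIGHTS FOR PARTIALLY ORDERED NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of $\theta_0$ from independent normal observations with known variances and means $\theta_0,\dots,\theta_k$ that obey a known partial order. The ideal weights in the relevance weighted likelihood depend on the unknown means. We call the smallest factor by which an estimator can match the ideal mean squared error, at all parameter values, the price of estimating the weights.

For every partial order with $k\ge2$ we find this price up to absolute constants, in the worst case over variances whose total precision is at most $T$ times that of the observation on $\theta_0$. If $\theta_0$ is known to be the smallest or the largest mean, it is
$$\min\left\{T,\ \frac{w+L}{\log^3(e+w/L)}\right\},\qquad L=1+\log T,$$
where $w$ is the width of the order. For every other order it is $T$, which is also what ignoring the auxiliary data costs. In the first case, if $T\to\infty$ and $w=o(\log T)$, the price is asymptotic to $2\log T$ for all variances, and an explicit estimator attains it. If the errors are only known to be independent and sub-Gaussian, the cubed logarithm disappears.

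*Key words:* Weighted likelihood; relevance weights; order restrictions; oracle inequality; adaptive estimation; width of a partial order.

*AMS classifications:* 62F30; 62C20; 62F10.

## 1 Introduction

An investigator interested in one population often has samples from others as well. The relevance weighted likelihood (Hu 1994; Hu and Zidek 2002) uses such samples by giving each a weight, accepting some bias in return for a smaller variance. The best weights depend on the biases, which are unknown. How much of the benefit survives when the data must choose the weights? What prior knowledge makes a good choice possible?

Van Eeden and Zidek (1998) study two normal populations whose means are ordered. They compute the weight that minimizes the mean squared error (MSE) and substitute an estimate for the bias in it. We keep their ideal weights as the benchmark, and allow any number of populations and any partial order.

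Heuristics suggest why an order should help. If the mean of interest is the smallest, no average of the observations is biased downwards. Of two precise averages that disagree, the smaller is therefore the more relevant. But if many populations are mutually incomparable, there are many averages to inspect, and some will be small by chance.

Our main result makes both effects precise. Suppose there are at least two auxiliary populations, and take the worst case over the known variances. Then only two features of the order affect the price, up to absolute constants. One is whether the mean of interest is extreme. The other is the largest number of mutually incomparable populations.

Several lines of earlier work bear on this problem. With a single auxiliary estimate, a logarithmic price with constant 2 goes back in essence to Bickel (1983) and Donoho and Johnstone (1994). Armstrong, Kline and Sun (2025) develop that case using a ratio of risks as we do. Logarithmic prices for choosing among nested averages are familiar from Lepski (1990) and Brown and Low (1996). Chakraborty and Maity (2026) find the oracle rate for many sources when bounds on the sizes of the biases are given, and study the cost of not knowing those bounds.

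The closest work in technique is that of Carpentier, Delattre, Roquain and Verzelen (2021). They estimate the smallest of $k$ otherwise unordered normal means with equal variances. When a fixed fraction of the means equal the minimum, they obtain the rate $(\log k)^{-3/2}$. Their exponent is the source of our cube. We borrow their Chebyshev polynomial in an exponential, and like them we use moment matching for lower bounds. What is added here is the solution for all partial orders, with upper bounds valid for all variances and the sharp joint dependence on width and precision.

Section 2 defines the price. Section 3 describes some estimators and raises four questions, which Section 4 answers. Section 5 summarizes the answers and lists what remains open. The proofs are in the Appendix.

## 2 Ideal Relevance Weights

Let $Y_j=\theta_j+\varepsilon_j$, $j=0,\dots,k$, with $k\ge1$ and independent errors $\varepsilon_j\sim\mathcal N(0,1/\tau_j)$. The precisions $\tau_j>0$ are known, and we choose units so that $\tau_0=1$. For a nonempty set $A$ of populations write
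$$\tau(A)=\sum_{j\in A}\tau_j,\qquad \bar Y_A=\sum_{j\in A}\tau_jY_j/\tau(A).$$
Put $T=\sum_j\tau_j$ and $L=1+\log T$.

A partial order $\preceq$ on $\{0,\dots,k\}$ is given, and the parameter space is
$$\Theta=\{\theta:\ \theta_i\le\theta_j\ \text{whenever}\ i\preceq j\}.$$
Population 0 is *least* if $0\preceq j$ for all $j$, *greatest* if $j\preceq0$ for all $j$, and *extreme* in either case. A change of sign interchanges the two cases. A set $A$ is a *lower set* if $i\preceq j\in A$ implies $i\in A$. The *width* $w$ is the largest size of a set of mutually incomparable populations. Thus the simple order has $w=1$, and the tree order, in which we know only that $\theta_0\le\theta_j$ for all $j$, has $w=k$.

For relevance weights $\lambda_j\ge0$, not all zero, the weighted likelihood
$$t\mapsto\prod_j\exp\{-\lambda_j\tau_j(Y_j-t)^2/2\}$$
is maximized at $\sum_j\alpha_jY_j$, where $\alpha$ is the probability vector proportional to $(\lambda_j\tau_j)$. With $\Delta_j=\theta_j-\theta_0$, the MSE at the ideal weights is
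$$R^*(\theta)=\min_{\alpha_j\ge0,\ \sum\alpha_j=1}\Big\{\sum_j\frac{\alpha_j^2}{\tau_j}+\Big(\sum_j\alpha_j\Delta_j\Big)^2\Big\}.\tag{2.1}$$
Clearly $1/T\le R^*(\theta)\le1$. For $k=1$ the minimizer is the optimal weight of van Eeden and Zidek (1998).

Let $R(\theta,\delta)=E_\theta(\delta-\theta_0)^2$. The *ratio* of an estimator $\delta$ is $\sup_{\Theta}R(\theta,\delta)/R^*(\theta)$. The *price* is
$$\rho=\inf_\delta\ \sup_{\theta\in\Theta}\frac{R(\theta,\delta)}{R^*(\theta)},\tag{2.2}$$
where the infimum is over all estimators. For a fixed order, $\bar\rho(T)$ denotes the supremum of $\rho$ over all precisions with $\tau_0=1$ and total at most $T$.

We always have
$$1\le\rho\le T.\tag{2.3}$$
The estimator $Y_0$ gives the upper bound. The lower bound holds because, in the submodel where all means are equal, both $R^*$ and the minimax risk equal $1/T$.

Below, $c$ and $C$ are positive absolute constants whose values may change. We write $a\asymp b$ when $cb\le a\le Cb$.

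## 3 The Trade-off When the Biases Are Unknown

Call an estimator a weighted likelihood estimator (WLE) if it has the form $\sum_j\hat\alpha_j(Y)Y_j$ for a probability vector $\hat\alpha(Y)$. Not every good estimator is one. Van Eeden and Zidek observe that the Pitman estimator, which is admissible and minimax for two ordered populations, needs negative weights.

**Question 1:** Does the price rise if we insist on a WLE? Does it rise if we insist on never doing worse than $Y_0$?

Suppose now that population 0 is least. The maximum likelihood estimator of $\theta_0$ is $\min_A\bar Y_A$, the minimum being over nonempty lower sets (Robertson, Wright and Dykstra 1988). An imprecise average can attain this minimum by chance. We therefore handicap each average in proportion to its standard error:
$$\delta_{PEN}=\min_A\Big\{\bar Y_A+\frac{z}{\sqrt{\tau(A)}}\Big\},\qquad z=\sqrt{2(1+1/L)}\,\big(\sqrt w+\sqrt L\big).\tag{3.1}$$
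Corrections of this kind are used for confidence bounds by Dümbgen (2003) and by Chernozhukov, Lee and Rosen (2013). Note that $z$ does not involve $k$ or the number of lower sets.

**Question 2:** How close does $\delta_{PEN}$ come to the ideal weights, and when is it best possible?

When the order is very wide, another approach is available. We may be able to tell that many means lie slightly below a trial value without being able to tell which ones they are. No choice of a single average exploits this.

**Question 3:** What is the price for a general order, including one in which population 0 is not extreme?

The second approach requires deconvolving the errors, which suggests a last question.

**Question 4:** How much of the answer depends on normality?

## 4 Partially Ordered Normal Means

The first theorem answers Question 1.

**Theorem 4.1**

1. *For every estimator $\delta$ there is a WLE $\tilde\delta$ with $R(\theta,\tilde\delta)\le R(\theta,\delta)+R^*(\theta)$ for all $\theta$.*
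2. *If population 0 is extreme and $R(\theta,\delta)\le B$ on $\Theta$, then the ratio of $\delta$ is at least $Be^{-4B}T$.*

Part 2 applies to all five estimators compared by van Eeden and Zidek (1998) when $\tau_1\ge1$. They show that four of them have risk at most 1. Their plug-in WLE, with attenuation constant 1, differs from the maximum likelihood estimator by at most $1/2$, so its risk is at most $9/4$. All five thus have ratios at least of order $T$. The next theorem shows that far smaller ratios are possible.

**Theorem 4.2** *Let population 0 be least. For all precisions and all $\theta\in\Theta$,*
$$R(\theta,\delta_{PEN})\le\big\{(1+\sqrt z)^4+4\big\}R^*(\theta)\le C(w+L)R^*(\theta).\tag{4.1}$$
*Further, $\rho\ge cL$, and $\rho\ge(2-o(1))\log T$ as $T\to\infty$, uniformly over such orders and over the precisions. Hence, if $T\to\infty$ and $w=o(\log T)$, both $\rho$ and the ratio of $\delta_{PEN}$ are asymptotic to $2\log T$.*

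Our main result answers Question 3. Put
$$\psi(w,T)=\min\left\{T,\ \frac{w+L}{\log^3(e+w/L)}\right\}.$$

**Theorem 4.3** *Let $T>1$ and let the order have width $w$.*

1. *If population 0 is extreme, then $\bar\rho(T)\asymp\psi(w,T)$.*
2. *If population 0 is not extreme and $k\ge2$, then $\bar\rho(T)\asymp T$.*

The constants do not depend on $k$ or on the order. By Theorem 4.1, the same statements hold if only WLEs are allowed.

For Question 4, suppose the errors are only known to be independent and to satisfy
$$Ee^{s\varepsilon_j}\le e^{s^2/(2\tau_j)}\quad\text{for all real } s.\tag{4.2}$$
Keep the benchmark (2.1), which is now the smallest MSE that fixed weights can guarantee at $\theta$. Define $\bar\rho_{SG}(T)$ like $\bar\rho(T)$, with the supremum in (2.2) taken also over the error laws.

**Theorem 4.4** *If population 0 is least, (4.1) remains true under (4.2). If population 0 is extreme and $T>1$, then $\bar\rho_{SG}(T)\asymp\min\{T,w+L\}$.*

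The last theorem treats two standard designs with equal variances, so that no worst case over precisions is involved.

**Theorem 4.5** *Let all $\tau_j=1$, so that $T=k+1$.*

1. *Suppose the auxiliary populations form $w$ mutually incomparable chains of equal length, all above population 0. Then $\rho\asymp\psi(w,T)$. In particular, $\rho\asymp k/\log^3(e+k)$ for the tree order.*
2. *Suppose the populations are the points of $\{1,\dots,2^M-1\}^d$, $M\ge2$, ordered coordinatewise, and the target is $(1,\dots,1)$. With constants depending only on $d$, we have $\rho\asymp M$ for $d\le2$, while for $d\ge3$*
$$c_d\,M^{d-1}/(\log M)^{d+2}\le\rho\le C_d\,M^{d-1}.$$

## 5 Discussion

When the mean of interest is extreme and the order has bounded width, estimated weights come within a logarithmic factor of the ideal ones, however many populations there are. We summarize the answers to the questions of Section 3.

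*Question 1.* Nonnegative weights add at most 1 to the price. For an extreme mean, never doing worse than $Y_0$ raises the price to order $T$.

*Question 2.* The estimator $\delta_{PEN}$ has the optimal order whenever $w=O(L)$, and the optimal constant when $T\to\infty$ and $w=o(\log T)$.

*Question 3.* For $k\ge2$, the worst-case price is governed by the width if the mean is extreme. If it is not extreme, no estimator improves on the worst-case ratio of $Y_0$ by more than a constant factor.

*Question 4.* Knowing that the errors are normal accounts for exactly the cubed logarithm in $\psi$. The bound (4.1) does not need normality. It applies, for example, to means of bounded observations and to empirical distribution functions at a point under stochastic ordering, with $1/\tau_j$ the sub-Gaussian variance bound.

Some problems remain open. We have not found $\rho$ for each individual set of precisions when $w$ is much larger than $L$. Part 2 of Theorem 4.5 shows that it can lie far below $\bar\rho(T)$, and even there a power of $\log M$ is undetermined when $d\ge3$. We have not found the sharp constant for wide orders, and the estimator used for them in the Appendix is not tuned for practice. Unknown variances and vector means are not treated.

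## A Appendix

We first prove five lemmas. Population 0 is least unless we say otherwise. By Dilworth's (1950) theorem, a finite order of width $w$ can be partitioned into $w$ chains. We fix such a partition $\mathcal C_1,\dots,\mathcal C_w$. A lower set meets each chain in an initial segment, possibly empty.

The first lemma replaces the ideal weights by a lower set.

**Lemma A.1** *For $K>1$, the set $A=\{j:\Delta_j\le K\sqrt{R^*}\}$ is a lower set containing 0, and $\tau(A)\ge(1-1/K)^2/R^*$.*

*Proof.* The first claim is clear. Let $\alpha$ attain (2.1). Since $\Delta_j\ge0$ and $\sum\alpha_j\Delta_j\le\sqrt{R^*}$, Markov's inequality gives $\sum_A\alpha_j\ge1-1/K$. By Cauchy–Schwarz, $(\sum_A\alpha_j)^2\le\tau(A)\sum\alpha_j^2/\tau_j\le\tau(A)R^*$. □

Put $S_A=-\sum_{j\in A}\tau_j\varepsilon_j$. For $\kappa>0$, let $M_i(\kappa)\ge0$ be the maximum of $\kappa S_I-\kappa^2\tau(I)/2$ over the initial segments $I$ of $\mathcal C_i$, including the empty one.

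**Lemma A.2** *Under (4.2), the $M_i(\kappa)$ are independent and $P(M_i(\kappa)\ge x)\le e^{-x}$ for $x\ge0$. Their sum $G(\kappa)$ satisfies*
$$P\{G(\kappa)>(\sqrt w+\sqrt x)^2\}\le e^{-x}.$$

*Proof.* Along each chain, $\exp\{\kappa S_I-\kappa^2\tau(I)/2\}$ is a nonnegative supermartingale starting at 1. The maximal inequality gives the first bound. So $G(\kappa)$ is stochastically smaller than $\chi^2_{2w}/2$. Now use $P(\chi^2_n\ge n+2\sqrt{nx}+2x)\le e^{-x}$ (Laurent and Massart 2000, Lemma 1). □

Let $Q_D$ be the Chebyshev polynomial of degree $D\ge1$. We use the facts that $|Q_D|\le1$ on $[-1,1]$ and that
$$Q_D(1+2y)=\cosh(2D\operatorname{arsinh}\sqrt y),\qquad y\ge0.\tag{A.1}$$
The next lemma is a bounded version of a construction of Carpentier et al. (2021).

**Lemma A.3** *There is a function $f_D$ with $|f_D|\le e^{7D}$ such that $F(x)=Ef_D(x+Z)$, $Z\sim\mathcal N(0,1)$, satisfies*
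$$|F(x)|\le2\quad(x\ge0),\qquad F(-x)\ge\cosh(D^{3/4}\sqrt x)-1\quad(0\le x\le1).$$

*Proof.* Write $Q_D(2y-1)=\sum_{j=0}^Da_jy^j$. Its roots are positive, so its coefficients alternate in sign and $\sum|a_j|=|Q_D(-3)|\le6^D$. With $\lambda=D^{-1/2}$, put
$$f(y)=\sum_ja_j\exp(-j\lambda y-j^2\lambda^2/2).$$
Then $Ef(x+Z)=Q_D(2e^{-\lambda x}-1)$, which lies in $[-1,1]$ for $x\ge0$. For $0\le x\le1$, (A.1) gives
$$Ef(-x+Z)\ge Q_D(1+2\lambda x)\ge\cosh(D\sqrt{\lambda x}).$$

For $x\ge-1$, the $j$th exponential evaluated at $x+Z$ has $L^2$ norm $\exp(-j\lambda x+j^2\lambda^2/2)\le e^{3D/2}$. Hence $Ef^2(x+Z)\le36^De^{3D}\le e^{7D}$. Let $f_D$ be $f$ clipped to $[-e^{7D},e^{7D}]$. Since $|f-f_D|\le e^{-7D}f^2$, clipping changes these expectations by at most 1. □

The remaining two lemmas give lower bounds. Write $\eta=D^{-3/2}/(4e)$, let $\phi$ be the standard normal density, and let $\langle x\rangle$ denote the unit mass at $x$.

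**Lemma A.4** *There are probability measures $G_0$ on $[0,\sqrt D]$ and $G_1$ on $[-\eta,\sqrt D]$ with $G_0\{0\}\ge1/3$, $G_1\{-\eta\}\ge1/3$ and*
$$\chi^2(G_1*\phi\,\|\,G_0*\phi)\le2e^{-D}.$$

*Proof.* Put $b=\sqrt D/e$, so that $\eta=b/(4D^2)$. Let $x_0<\dots<x_D$ be the points of $[0,b]$ where $Q_D(2x/b-1)=\pm1$. Lagrange interpolation gives numbers $c_j$ with $p(-\eta)=\sum c_jp(x_j)$ for every polynomial $p$ of degree at most $D$. They sum to 1 and alternate in sign. Taking $p(x)=Q_D(2x/b-1)$ and using (A.1),
$$\sum|c_j|=Q_D(1+2\eta/b)\le\cosh1<2.$$
Thus $s=\sum c_j^+=1+\sum c_j^-\le3/2$. Define
$$G_0=\tfrac12\langle0\rangle+\frac1{2s}\sum c_j^+\langle x_j\rangle,\qquad G_1=\tfrac12\langle0\rangle+\frac1{2s}\Big(\langle-\eta\rangle+\sum c_j^-\langle x_j\rangle\Big).$$
These have the required atoms. The differences $d_r$ of their $r$th moments vanish for $r\le D$, and $|d_r|\le b^r$ for all $r$. Since $G_0*\phi\ge\phi/2$, the Hermite expansion gives
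$$\chi^2\le2\int\frac{(G_1*\phi-G_0*\phi)^2}{\phi}=2\sum_{r>D}\frac{d_r^2}{r!}\le2\sum_{r>D}\Big(\frac{eb^2}{r}\Big)^r\le2e^{-D}.\qquad\square$$

**Lemma A.5** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $D\ge5$ and $t>0$. Let $B_0,B_1,\dots,B_n,B_*$ be disjoint sets of populations, with $0\in B_0$ and $B_*$ possibly empty. Suppose that $B_0$, $B_0\cup B_*$ and each $B_0\cup B_i$ are lower sets, and that*
$$t/2\le\tau(B_i)\le t\quad(1\le i\le n),\qquad\eta^2\tau(B_0)\le2t.$$
*Then*
$$\rho\ge c\,\eta^2\min\big\{n,\ (n+\tau(B_*)/t)\exp(-2ne^{-D})\big\}.\tag{A.2}$$

*Proof.* Put $h=\eta/\sqrt t$. For $\nu=0,1$, draw $\xi_1,\dots,\xi_n$ independently from $G_\nu$. Let $\theta$ equal $-\nu h$ on $B_0$, $\xi_i/\sqrt t$ on $B_i$, 0 on $B_*$, and $\sqrt{D/t}$ elsewhere. The conditions on lower sets ensure that $\theta\in\Theta$. Let $P_\nu$ be the marginal law of $Y$.

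The observations in $B_i$ depend on $\xi_i$ only through $\sqrt t\,\bar Y_{B_i}$, which is $\xi_i$ plus a normal error of variance at least 1. Adding noise cannot increase a $\chi^2$ divergence. So Lemma A.4 and independence give
$$1+\chi^2(P_1\|P_0)\le e^{h^2\tau(B_0)}(1+2e^{-D})^n\le\exp(2+2ne^{-D}).$$

By Hoeffding's inequality, under either prior at least $n/6$ of the sets $B_1,\dots,B_n$ have mean $\theta_0$, except with probability at most $e^{-n/18}$. When they do, pooling the unbiased observations gives $R^*\le12/(nt)$ if $\nu=1$, and $R^*\le12/(nt+\tau(B_*))$ if $\nu=0$.

Let $\delta$ have ratio $\varrho$ and put $H=\{\delta<-h/2\}$. Markov's inequality gives
$$P_1(H^c)\le e^{-n/18}+\frac{48\varrho}{n\eta^2},\qquad P_0(H)\le e^{-n/18}+\frac{48\varrho}{\eta^2(n+\tau(B_*)/t)}.$$
As in Brown and Low (1996), Cauchy–Schwarz gives
$$P_1(H)^2\le\exp(2+2ne^{-D})P_0(H).$$
Note that $2e^{-D}\le1/36$. If $n_0$ is large and $\varrho$ is below the right side of (A.2) with $c$ small, then $P_1(H^c)\le1/4$ and $P_1(H)\le1/2$. This is impossible. □

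We also use the standard two-point bound. If two models, or mixtures of models, have fixed values of $\theta_0$ at least 1 apart and total variation distance at most $v$, then the two (average) risks of any estimator sum to at least $(1-v)/4$.

### PROOF OF THEOREM 4.1

Let $\tilde\delta$ be the point of $[\min_jY_j,\max_jY_j]$ nearest to $\delta$. It is a WLE. If $\alpha$ attains (2.1) at $\theta$, then $\tilde\delta$ lies between $\delta$ and $\sum\alpha_jY_j$. Its squared error is therefore at most the sum of theirs, which proves part 1.

For part 2, compare $\theta=0$ with $\theta'=(-2\sqrt B,0,\dots,0)$. The risk bound at $\theta'$ gives $E_{\theta'}\delta\le-\sqrt B$. By Cauchy–Schwarz,
$$B\le(E_{\theta'}\delta)^2\le e^{4B}E_0\delta^2.$$
Since $R^*(0)=1/T$, the result follows. □

### PROOF OF THEOREM 4.2

We prove (4.1) assuming only (4.2). The negative and positive parts of the error are bounded separately.

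Put $u=(\sqrt w+\sqrt L)^2$. For $l=0,1,\dots$, put $m_l=(1+1/L)^l$ and $\kappa_l=\sqrt{2u/m_l}$. A nonempty lower set $A$ contains 0, so $m_l\le\tau(A)<m_{l+1}$ for some $l$. Then $z/\sqrt{\tau(A)}\ge\kappa_l$ and $\kappa_lS_A-\kappa_l^2\tau(A)/2\le G(\kappa_l)$. All biases are nonnegative, so
$$\theta_0-\bar Y_A-\frac z{\sqrt{\tau(A)}}\le\frac{S_A}{\tau(A)}-\kappa_l\le\frac{G(\kappa_l)}{\kappa_lm_l}-\frac{\kappa_l}2=\frac{G(\kappa_l)-u}{\sqrt{2um_l}}.$$

The function $x\mapsto(\sqrt w+\sqrt x)^2$ is concave, with value $u$ and slope $\sqrt{u/L}$ at $x=L$. By Lemma A.2, with $X$ standard exponential,
$$E(G(\kappa_l)-u)_+^2\le(u/L)E(X-L)_+^2=2ue^{-L}/L.$$
Since $\sum_l1/m_l=L+1$,
$$E(\theta_0-\delta_{PEN})_+^2\le\frac{L+1}Le^{-L}\le\frac1T\le R^*.\tag{A.3}$$

Next take the set $A$ of Lemma A.1 with $K=1+\sqrt z$. Condition (4.2) implies that $\varepsilon_j$ has mean 0 and variance at most $1/\tau_j$. Hence
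$$E(\delta_{PEN}-\theta_0)_+^2\le\Big(K\sqrt{R^*}+\frac z{\sqrt{\tau(A)}}\Big)^2+\frac1{\tau(A)}\le\big\{(1+\sqrt z)^4+(1+z^{-1/2})^2\big\}R^*.$$
As $z\ge2\sqrt2$, the last square is at most 3. Adding (A.3) proves (4.1).

For the lower bound it suffices to consider an estimator $\delta$ with ratio at most $2L$. At $\theta=0$ the event $H=\{\delta<-1\}$ then has probability at most $2L/T$. For large $T$ put
$$x=L^{1/4},\qquad h=\sqrt{2\log T}-2x,\qquad\theta'=(-h,0,\dots,0).$$
On $\{Y_0\ge-h-x\}$, the likelihood ratio of $\theta'$ to 0 is at most $e^{(h+x)^2/2}$. So
$$P_{\theta'}(H)\le e^{-x^2/2}+2L\exp\{-x\sqrt{2\log T}+x^2/2\}\to0.$$
Thus $R(\theta',\delta)\ge(1-o(1))(h-1)^2=(2-o(1))\log T$, while $R^*(\theta')\le1$. The error terms depend only on $T$. Together with (2.3), this also gives $\rho\ge cL$ for all $T$. □

### PROOF OF THEOREM 4.3

**Upper bound in part 1.** As $\psi$ is nondecreasing in $T$, it suffices to show that $\rho\le C\psi(w,T)$ when the total precision equals $T$. Let $T_0$ and $C_0$ be large absolute constants. The claim follows from (2.3) if $T<T_0$ or $w>T^2$, and from (2.3) and (4.1) if $w<C_0L$. So assume that $T\ge T_0$ and $C_0L\le w\le T^2$. Put
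$$\ell=10L,\qquad D=\Big\lfloor\frac1{14}\log\frac w{2\ell}\Big\rfloor,\qquad K=D^4,$$
$$s=\lceil w/K\rceil,\qquad u=2\ell+2s\log(2eK).$$
Then $D\asymp\log(e+w/L)$, and $D$ is as large as we please if $C_0$ is large. Since $w\ge2\ell e^{14D}$, we also have $u\le Cw/D^3$. We construct an estimator with ratio at most $Cw/D^3$ by inverting tests of the hypotheses $\theta_0\ge a$.

*The tests.* For each real $a$ and each $m\in\{1,2,4,\dots\}$ with $m\le T$, we use tests of two kinds.

For the first kind put $\kappa=\sqrt{u/m}$. Reject if
$$\kappa\,\tau(B)(a-\bar Y_B-\kappa/2)>u\tag{A.4}$$
for some nonempty union $B$ of initial segments of at most $s$ chains. If $\theta_0\ge a$, the left side is at most a sum of $s$ of the variables $M_i(\kappa)$. Lemma A.2 gives $Ee^{M_i(\kappa)/2}\le2$. So the level is at most
$$\binom ws2^se^{-u/2}\le(2eK)^se^{-u/2}=e^{-\ell}.$$

There is one test of the second kind for each integer $q\ge0$ with $2^q<4K$. Put $t_q=2^qm/(4w)$. In every chain of total precision at least $t_q$, take the shortest initial segment $I$ with $\tau(I)\ge t_q$. Add independent centred normal noise to $\bar Y_I$ to make its variance exactly $1/t_q$, and call the result $Z_i$. Reject if
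$$\sum_if_D\big(\sqrt{t_q}(Z_i-a)\big)>3w.\tag{A.5}$$
The sum has at most $w$ independent terms, each bounded by $e^{7D}$. By Hoeffding's inequality, a deviation of $w$ from its mean in a given direction has probability at most $\exp(-we^{-14D}/2)\le e^{-\ell}$. If $\theta_0\ge a$, the mean is at most $2w$ by Lemma A.3. So this test also has level at most $e^{-\ell}$.

Since $D\le2\log T$, there are at most $T$ tests for each $a$ when $T_0$ is large.

*Their power.* Fix $\theta$, and take $A$ from Lemma A.1 with the constant 2. Let $m$ be the largest power of 2 not exceeding $\max\{1,1/(4R^*)\}$. Then
$$m\le\tau(A),\qquad R^*\le1/m\le8R^*,\qquad\Delta_j\le2/\sqrt m\quad(j\in A).$$
We claim that there is a number $a_0$ with
$$0<a_0-\theta_0\le C\sqrt{w/(mD^3)},\tag{A.6}$$
where $C$ does not depend on $C_0$, such that each $a\in[a_0,a_0+T^{-1/2}]$ is rejected with probability at least $1-e^{-\ell}$. Put $v_i=\tau(A\cap\mathcal C_i)$, and call chain $i$ *heavy* if $v_i\ge Km/w$.

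Suppose first that the $v_i$ of the heavy chains sum to at least $m/2$. Use all the heavy chains if there are at most $s$ of them, and any $s$ of them otherwise. Their intersections with $A$ form a set $B$ allowed in (A.4), with $\tau(B)\ge m/2$. With probability at least $1-e^{-\ell}$,
$$\bar Y_B\le\theta_0+2/\sqrt m+\sqrt{4\ell/m}\le\theta_0+2/\sqrt m+\sqrt2\,\kappa.$$
Put $a_0=\theta_0+2/\sqrt m+4\kappa$. For $a\ge a_0$ we then have $a-\bar Y_B-\kappa/2>2\kappa$, so (A.4) holds. The bound on $u$ gives (A.6).

Suppose instead that the $v_i$ of the other chains sum to more than $m/2$. For each of these chains,
$$v_i\le t_0+\sum_{q:\,2^q<4K}t_q\,1\{v_i\ge t_q\}.$$
Let $n_q=\#\{i:v_i\ge t_q\}$. Summing over these chains gives $\sum_q2^qn_q>w$, so $n_q\ge4^{-q}w/2$ for some permitted $q$. For that $q$ put
$$\gamma=(2q+4)^2D^{-3/2},\qquad a_0=\theta_0+2/\sqrt m+\gamma/\sqrt{t_q}.$$
Then (A.6) holds, because $(2q+4)^22^{-q/2}$ is bounded. For $a\in[a_0,a_0+T^{-1/2}]$ and $D$ large,
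$$\sqrt{t_q}(a-\theta_0)\le\gamma+3\sqrt{K/w}\le1.$$
So every argument of $f_D$ in (A.5) has mean at least $-1$. For the $n_q$ chains with $v_i\ge t_q$, the segment used lies in $A$, so the argument has mean at most $-\gamma$. By Lemma A.3 the sum in (A.5) has expectation at least
$$n_q\cosh(2q+4)-2w\ge5w.$$
Hoeffding's inequality completes the proof of the claim.

*The estimator.* Let $\delta$ be the smallest $a\in T^{-1/2}\mathbb Z\cap[Y_0-T,Y_0+T]$ that some test rejects, and let $\delta=Y_0$ if there is none. By (A.6) and $w\le T^2$, we have $a_0-\theta_0\le T/4$ for $D$ large. Consider the event on which

- $|\varepsilon_0|\le T/2$,
- no grid point in $[\theta_0-2T,\theta_0]$ is rejected, and
- a fixed grid point in $[a_0,a_0+T^{-1/2}]$ is rejected.

On this event $\theta_0<\delta\le a_0+T^{-1/2}$. Its complement has probability at most
$$2e^{-T^2/8}+\{(2T^{3/2}+1)T+1\}e^{-\ell}\le CT^{-7}.$$
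We always have $|\delta-\theta_0|\le T+|\varepsilon_0|$. By Cauchy–Schwarz, the complement therefore contributes at most $C/T$ to the risk. Hence
$$R(\theta,\delta)\le C\Big(\frac w{mD^3}+\frac1T\Big)\le C\frac w{D^3}R^*(\theta).$$
Averaging $\delta$ over the added noise gives a nonrandomized estimator with no larger risk.

**Lower bound in part 1.** Since $\rho\ge cL$, we may assume that $T\ge T_0$ and $w\ge C_0L$. Choose
$$D=\lceil\log(4w/L)\rceil\ \text{ if } w\le T^{1/4},\qquad D=\lceil\log w\rceil\ \text{ otherwise}.\tag{A.7}$$
In both cases $5\le D\le C\log(e+w/L)$. The factor $\exp(-2we^{-D})$ is at least $(eT)^{-1/2}$ in the first case and at least $e^{-2}$ in the second.

Let $j_1,\dots,j_w$ be mutually incomparable, and let $B_0$ consist of the populations strictly below at least one of them. Put
$$t=\eta^2,\qquad n=\min\{w-1,\lfloor T/(4t)\rfloor\},\qquad B_i=\{j_i\}\ \ (i\le n),\qquad B_*=\{j_w\}.$$
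Give precision $t$ to each of $j_1,\dots,j_n$ and $T/2$ to $j_w$. Give total precision at most 1 to all other auxiliary populations. The overall total is at most $T$, and $\tau(B_0)\le2$. Lemma A.5 yields
$$\rho\ge c\min\{w/D^3,\ T\exp(-2we^{-D})\}\ge c\min\{w/D^3,\ T\}\ge c\,\psi(w,T).$$

**Part 2.** Now population 0 is not extreme. There are auxiliary populations $i,j$ with
$$0\not\preceq i,\qquad j\not\preceq0,\qquad j\not\preceq i.$$
Indeed, if some population is strictly below 0, take it as $i$ and take any $j\not\preceq0$. The case where some population is strictly above 0 is symmetric. Otherwise all auxiliary populations are incomparable with 0, and any two of them can be labelled so that $j\not\preceq i$.

Let $\theta^+$ equal $-1$ on $\{l:l\preceq i\}$ and $1$ elsewhere. Let $\theta^-$ equal $1$ on $\{l:j\preceq l\}$ and $-1$ elsewhere. Both belong to $\Theta$. Both have $\theta_i=-1$ and $\theta_j=1$, and $\theta_0^\pm=\pm1$.

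For $T\ge4$ take $\tau_i=\tau_j=(T-2)/2$, and give total precision at most 1 to the other auxiliary populations. Then $R^*(\theta^\pm)\le2/(T-2)$. The two mean vectors differ by at most 2, and only on populations of total precision at most 2. So the total variation distance between their laws is bounded away from 1, and the two-point bound gives $\rho\ge cT$. The case $T<4$ and the upper bound follow from (2.3). □

### PROOF OF THEOREM 4.4

Inequality (4.1) was proved under (4.2). Together with the estimator $Y_0$, it gives the upper bound. Normal errors give the lower bound $cL$. It remains to prove the lower bound $c\min\{w,T\}$ when $w\ge2$ and $T\ge4$.

Take $j_1,\dots,j_w$ and $B_0$ as in the preceding lower bound for part 1. Give each $j_i$ precision $t=\min\{1,(T-2)/w\}$. Give the other auxiliary populations total precision at most 1. All populations other than the $j_i$ have normal errors, and those among them outside $B_0$ have mean 1. We compare two models.

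- In the first, $\theta=0$ on $B_0$ and at every $j_i$, and the $\varepsilon_{j_i}$ are independent fair signs. Here $R^*\le1/(wt)$.
- In the second, $\theta=-1$ on $B_0$, the $\theta_{j_i}$ are independent fair signs, and $\varepsilon_{j_i}=0$. With $N$ binomial$(w,1/2)$, the average of $R^*$ is at most $E(1+tN)^{-1}\le2/(wt)$.

Condition (4.2) holds in both models, since $t\le1$. The two marginal laws of $Y$ differ only by a unit shift on $B_0$, and $\tau(B_0)\le2$. By the two-point bound every estimator has ratio at least $cwt=c\min\{w,T-2\}$. □

### PROOF OF THEOREM 4.5

*Part 1.* The upper bound follows from Theorem 4.3. For the lower bound we may again assume that $w\ge C_0L$. Let the chains have length $N$, so that $T=1+wN$. Apply Lemma A.5 with $t=1$, $n=w-1$, $B_0=\{0\}$ and $D$ as in (A.7). Let $B_i$ contain only the first population of chain $i$, and let $B_*$ be the whole last chain. This gives
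$$\rho\ge cD^{-3}\min\{w,\ (w+N)\exp(-2we^{-D})\}.$$
If $w\le T^{1/4}$, then $N\ge T^{3/4}/2$, so the second entry is at least $cT^{1/4}\ge cw$. Otherwise it is at least $e^{-2}w$. In both cases $\rho\ge cw/D^3\ge c\,\psi(w,T)$.

*Part 2, upper bound.* Partition the lattice into the boxes
$$V_l=\prod_i\{2^{l_i},\dots,2^{l_i+1}-1\},\qquad l\in\{0,\dots,M-1\}^d.$$
The box averages are independent, their means are nondecreasing in $l$, and the first box is the target alone. They thus form a problem of the same kind, with the same $T$ and width at most $M^{d-1}$.

Take $A$ from Lemma A.1 with $K=2$. If $V_l$ meets $A$, then $V_{l'}\subset A$, where $l_i'=\max\{l_i-1,0\}$. Also $|V_l|\le2^d|V_{l'}|$, and the map $l\mapsto l'$ is at most $2^d$ to one. So the boxes contained in $A$ hold at least $4^{-d}|A|$ points. Pooling them shows that the ideal MSE of the box problem is at most $(4+4^{d+1})R^*$. Now (4.1) gives $\rho\le C_d(M^{d-1}+M)$.

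*Part 2, lower bound.* The bound $\rho\ge cL$ settles $d\le2$. Let $d\ge3$. By (2.3) we may take $M$ large. Put $s=\lceil\log_2(2dM^d)\rceil$ and $J=\lfloor(M-1)/s\rfloor$. Consider the rectangles
$$U_l=\prod_i\{1,\dots,2^{sl_i}\},\qquad l_i\ge0,\quad\sum_il_i=J.$$
Each has $t=2^{sJ}$ points. Their number $n$ satisfies $c_d(M/\log M)^{d-1}\le n\le M^{d-1}$.

Let $B_0$ be the set of points that lie in at least two rectangles. It is a lower set containing the target. A point $x\in U_l\cap B_0$ has $x_i\le2^{s(l_i-1)}$ for some $i$. Hence $|U_l\cap B_0|\le d2^{-s}t\le t/(2M^d)$, and so $|B_0|\le t$.

Lemma A.5 therefore applies to the sets $U_l\setminus B_0$, with $B_*$ empty and $D=\lceil\log n\rceil$. It gives
$$\rho\ge cn/\log^3n\ge c_d\,M^{d-1}/(\log M)^{d+2}.\qquad\square$$
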